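# Gini-stable growth with rich and poor newcomers: from the generalised Pareto distribution to the 80/20 rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gini-stable process, a vector grows by one empty-handed newcomer at a time, and an equal transfer to all components keeps its Gini index at $G\in(0,1)$. We ask what happens when the newcomer's own endowment is used for this purpose. For every constant transfer rate between zero and the original one, exactly two endowments work at each step: one below the mean and one above it. The original process is thus a single branch of an infinite binary tree.

We prove that, from any initial vector with index $G$, the Lorenz curves along a branch converge if and only if the proportion of rich newcomers has a limit, $q$. The limit law is a mixture of two shifted, possibly reflected or degenerate, Generalised Pareto Distributions with a common shape parameter. Finding it requires solving at most one scalar equation.

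With no transfers, the limit has a power-law tail for $q<(1-G)/2$, consists of two classes for $q=(1-G)/2$, and has a density with bounded support for larger $q$. The Lotkaian model and the exact 80/20 rule are special cases.

## 1. Introduction

An information production process describes a growing collection of sources and the items that they hold (Egghe, 2005). Bertoli-Barsotti et al. (2024a) proposed one in which growth leaves the Gini index unchanged. They showed that its Lorenz curves converge to those of the Generalised Pareto Distribution (GPD; Pickands, 1975), and later that the coefficients of its affine update are unique (Bertoli-Barsotti et al., 2024b). Both results assume that every new source arrives with nothing, so that the index is restored by an equal transfer to all sources.

However, a newcomer may bring something along, and then no transfer is needed. For instance, all initial segments of $1,2,3,4,5$ have the Gini index $1/3$, and so do those of $1,2,3,4,\frac75$. This leads to our question: *which distributions emerge when the newcomers themselves keep the Gini index constant?*

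The effect of a single change on inequality is well studied, through influence functions (Monti, 1991) and pivotal incomes (Lambert & Lanza, 2006, Stark & Kosiorowski, 2025). The closest dynamic model is that of Siudem et al. (2022), where each newcomer brings the same fraction of the mean and the limit is a single shifted Pareto law. In our setting, the admissible endowments depend on the whole current Lorenz curve, and newcomers can land in the middle of the ranking. The resulting recursion is nonlinear and remembers its entire past. To our knowledge, it has not been considered before.

After fixing the notation in Section 2, we show in Section 3 that each step offers exactly two choices. In Section 4, for each constant transfer rate between zero and the original one, we determine which sequences of choices yield convergent Lorenz curves, and we identify all the limits. Choosing the poor newcomer every time gives the GPD at one end of this range of rates and the Lotkaian (Pareto Type I) model at the other. The two models that Bertoli-Barsotti et al. (2024a) compared on data are therefore both Gini-stable.

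## 2. Preliminaries

### 2.1. Lorenz curves and the Gini index

Let $\boldsymbol x=(x_1,\dots,x_N)$ be a nonnegative vector with mean $\mu>0$, listed in order of arrival. Its normalised Gini index equals $G$ if

$$\sum_{i<j}|x_i-x_j|=G\,N(N-1)\,\mu. \tag{1}$$

For $N=1$, this holds for every $G$. The *profile* of $\boldsymbol x$ is the empirical law of the relative sizes $v_i=x_i/\mu$.

A law $\nu$ on $[0,\infty)$ with mean 1 and quantile function $Q$ has the Lorenz curve $L(u)=\int_0^uQ$ (Gastwirth, 1971), which determines it. We equip such laws with the Wasserstein distance $W(\nu,\tilde\nu)=\int_0^1|Q-\tilde Q|$. Convergence in $W$ implies uniform convergence of the Lorenz curves. We write $\epsilon_y$ for the unit mass at $y$ and $y_+=\max\{y,0\}$.

### 2.2. Generalised Pareto distributions

Let $U$ be uniform on $(0,1)$. For $\gamma>-1$, the variable

$$Z_\gamma=\int_U^1r^{\gamma-1}\,dr$$

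follows a finite-mean GPD: Pareto Type II with tail exponent $-1/\gamma$ if $\gamma<0$, exponential if $\gamma=0$, and scaled beta if $\gamma>0$. The limit found by Bertoli-Barsotti et al. (2024a) corresponds to $\gamma=1/G-2$.

## 3. The tree of Gini-stable processes

### 3.1. Two admissible newcomers

Throughout, we fix $G\in(0,1)$ and a *transfer rate* $\delta\in[0,1/G-1]$. In one step, a newcomer brings $y\mu$, where $y\ge0$, and the amount $\delta\mu$ is shared equally:

$$(x_1,\dots,x_N)\longmapsto(x_1+d,\dots,x_N+d,\;y\mu+d),\qquad d=\frac{\delta\mu}{N+1}. \tag{2}$$

For $\delta=1/G-1$ and $y=0$, this is the original Gini-stable update, up to normalisation. For $\delta=0$, we merely append a number to the vector. Let

$$\theta=\frac{1-G}{2},\qquad \eta=\frac{1-G-G\delta}{2},\qquad A=\frac{\eta}{1-\theta},\qquad B=\frac{1-\eta}{\theta}.$$

Then $0\le A<1<B$, $(1-\theta)A+\theta B=1$, and $A+\delta>0$.

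**Proposition 1.** *Let $\boldsymbol x$ have the Gini index $G$. Exactly two values $y=l$ and $y=h$ preserve the index under (2), and*

$$A\le l<1<h\le B.$$

*They are the slopes of the two lines through the point $(1-\theta,\eta)$ that support the Lorenz curve of $\boldsymbol x$ from below. Moreover, $l=A$ if and only if $\min v_i\ge A$, and $h=B$ if and only if $\max v_i\le B$.*

**Proof.** See Appendix A.1. □

We call these two newcomers *poor* and *rich*. A *$(G,\delta)$-process* is a sequence of vectors $\boldsymbol x^{(N)}$, $N\ge N_0$, all with the Gini index $G$, linked by (2) with endowments $y_N$. We denote their means, profiles, and Lorenz curves by $\mu_N$, $\nu^{(N)}$, and $L^{(N)}$.

By Proposition 1, the processes with a given initial vector correspond one-to-one to infinite binary *words*, where $\omega_N=1$ marks a rich newcomer. A word has *frequency* $q$ if $N^{-1}\sum_{k\le N}\omega_k\to q$. We put $\bar q=1-q$.

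Let $g_N=y_N+\delta-1$. Under (2), the mean and the relative sizes, including the newcomer's, change as follows:

$$\frac{\mu_{N+1}}{\mu_N}=1+\frac{g_N}{N+1},\qquad v\longmapsto\frac{(N+1)v+\delta}{N+1+g_N}=v+\frac{\delta-g_Nv}{N+1+g_N}. \tag{3}$$

**Example 1.** Let $G=1/3$ and $\delta=0$, so that $A=1/2$ and $B=2$. The vector $(1,2)$ can be continued by $3/4$ or $3$, the vector $(1,2,3)$ by $1$ or $4$, and $(1,2,3,4)$ by $7/5$ or $5$. In the last case, the poor newcomer is not the poorest source.

### 3.2. The two outermost branches

Let us start from $\boldsymbol x^{(1)}=(1)$. For $y_N=A$, the map in (3) sends $[A,\infty)$ into itself. For $y_N=B$, it sends $[0,B]$ into itself. Hence, by Proposition 1, the all-poor word has $y_N\equiv A$ and the all-rich word has $y_N\equiv B$. Writing $y$ for this constant and iterating (3), we obtain, for $\gamma=y+\delta-1\ne0$,

$$v_i^{(N)}=\frac\delta\gamma+\Big(y-\frac\delta\gamma\Big)\frac{\Gamma(N+1)\Gamma(i+\gamma)}{\Gamma(i)\Gamma(N+1+\gamma)}.$$

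For $y=0$, this is the Gini-stable distribution of Bertoli-Barsotti et al. (2024a, Eq. (5)). For $\gamma<0$, it is a reparametrisation of Siudem et al. (2022, Eq. (3)).

## 4. The limiting case as $N\to\infty$

### 4.1. Classification of the limits

Define

$$\psi_\gamma(y,u)=yu^\gamma+\delta\int_u^1r^{\gamma-1}dr=y+(\delta-\gamma y)\int_u^1r^{\gamma-1}dr \tag{4}$$

and two critical frequencies,

$$q_-=\theta-\frac{\delta(1-\theta)}{B},\qquad q_+=\theta+\frac{\delta\theta}{A},$$

where $q_+=\infty$ if $A=0$. They need not lie in $[0,1]$.

**Theorem 1.** *Let $0<G<1$ and $0\le\delta\le1/G-1$. The Lorenz curves of a $(G,\delta)$-process converge pointwise if and only if its word has a frequency $q$. In that case, whatever the initial vector, they converge uniformly to the Lorenz curve of*

$$X=\psi_\gamma(Y,U)=Y+(\delta-\gamma Y)Z_\gamma, \tag{5}$$

*and $\mu_{\lceil tN\rceil}/\mu_N\to t^\gamma$ for every $t>0$. Here $Y$ is independent of $U$ and has the law $q\epsilon_h+\bar q\epsilon_l$,*

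$$\gamma=qh+\bar ql+\delta-1, \tag{6}$$

*and $l,h$ are as follows.*

(i) *If $q<q_-$, then $l=A$, and $h$ is the unique solution in $(A,B]$, with $\gamma$ given by (6), of*

$$\bar q\int_0^1\big(h-\psi_\gamma(A,u)\big)_+du=(1-\theta)(h-A). \tag{7}$$

(ii) *If $q_-\le q\le q_+$, then $l=A$ and $h=B$.*

(iii) *If $q>q_+$, then $h=B$, and $l$ is the unique solution in $[A,B)$, with $\gamma$ given by (6), of*

$$q\int_0^1\big(\psi_\gamma(B,u)-l\big)_+du=\theta(B-l). \tag{8}$$

**Proof.** See Appendices A.2–A.6. □

Thus the order of arrivals is forgotten, and only their frequency matters. The word may be periodic, random, or chosen in response to the current vector.

The three cases give different shapes. In (i), both GPD components extend upwards from $l$ and $h$. In (iii), both extend downwards. In (ii) with $\delta>0$, they extend towards each other and meet at $\delta/\gamma$.

**Proposition 2.** *For fixed $G$ and $\delta$, the exponent $\gamma$ is a continuous, strictly increasing function of $q\in[0,1]$, with*

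$$\gamma(0)=\frac{\delta-2G}{1+G},\qquad\gamma(1)=\frac{\delta+2G}{1-G}.$$

**Proof.** See Appendix A.7. □

The law (5) has a power-law tail exactly when $\gamma<0$. Hence such limits exist if and only if $\delta<2G$. In that case, each tail exponent $\alpha\ge(1+G)/(2G-\delta)$ is attained at exactly one frequency.

**Example 2.** Take $G=1/2$ and the original rate $\delta=1$. Then $A=0$, $B=4$, and $q_-=1/16$. Every word with $q=0$ gives the exponential distribution, even if it contains infinitely many rich newcomers. Every $q>0$ gives a bounded limit. For $q=1/4$, three quarters of the population are uniform on $[0,1]$ and the rest are uniform on $[1,4]$.

### 4.2. Growth without transfers

For $\delta=0$, we have $q_-=q_+=\theta$ and $X=YU^\gamma$. Theorem 1 and Proposition 2 give the following.

**Corollary 1.** *Let $x_1,x_2,\dots$ be positive numbers such that $(x_1,\dots,x_N)$ has the Gini index $G\in(0,1)$ for all large $N$. The Lorenz curves converge if and only if the terms that exceed the mean of their predecessors have a limiting frequency $q$. There are three possibilities.*

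(i) *If $q<(1-G)/2$, the limit is a mixture of two Pareto Type I laws with a common exponent. This exponent increases continuously with $q$ from $(1+G)/(2G)$ to infinity. For $q=0$, we obtain the Lotkaian model.*

(ii) *If $q=(1-G)/2$, the limit consists of two internally equal classes. The upper one makes up $(1-G)/2$ of the population and holds $(1+G)/2$ of the total.*

(iii) *If $q>(1-G)/2$, the limit is a mixture of two power-function laws on $[0,l]$ and $[0,B]$, with a common exponent.*

In particular, Gini-stable growth can produce a power-law tail at every $G\in(0,1)$, whereas the original process does so only for $G>1/2$.

**Example 3.** Let $G=3/5$ and $\delta=0$. For $q=0$, the limit is Pareto with exponent $4/3$. For $q=1/9$, Eq. (7) is solved by $h=5/2$ and $\gamma=-1/2$, both sides being $9/5$. Then $\Pr(X>x)=3/(4x^2)$ for $x\ge5/2$. For $q=1/5$, the tail disappears, and a class of 20% of the sources holds exactly 80% of the items.

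## 5. Conclusion

A constant Gini index does not single out the GPD once newcomers may be endowed. For a fixed transfer rate in $[0,1/G-1]$, it leaves one binary choice per step, and the limit retains a single number from all these choices. The limits of Bertoli-Barsotti et al. (2024a) and Siudem et al. (2022) lie on the edge $q=0$ of the resulting family.

Our proof uses compactness and gives no rate of convergence. Rates, time-dependent transfers, and other rank-dependent indices remain open. It would also be worthwhile to fit the family (5) to data, as it contains both the GPD and the Lotkaian model and keeps $G$ as a parameter.

## Appendix A. Proofs

The passage to continuous time in A.4 follows the differential equation method of stochastic approximation (Benaïm, 1999). The comparison of a solution with its dilation in A.6 adapts the extremal argument for the equation of Choquet and Deny (1960) and the sliding method (Berestycki & Nirenberg, 1991). We use no theorems from these works.

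### A.1. Proof of Proposition 1

For a law $\nu$ with mean 1 and real $y$, let

$$\phi_\nu(y)=\int\min\{v,y\}\,\nu(dv)-\theta y-\eta.$$

This function is concave, and

$$\phi_\nu(y)=(1-\theta)(y-A)-\int(y-v)_+\,d\nu=\theta(B-y)-\int(v-y)_+\,d\nu. \tag{9}$$

Let $\nu$ be the profile of $\boldsymbol x$. By (1), the step (2) preserves the index if and only if $\int|y-v|\,d\nu=G(1+y+\delta)$. As $|y-v|=y+v-2\min\{v,y\}$, this means $\phi_\nu(y)=0$.

By (9), $\phi_\nu<0$ outside $[A,B]$. By Jensen's inequality and (1),

$$\phi_\nu(1)\ge\int\phi_\nu\,d\nu=1-\frac{N-1}{N}G-\theta-\eta=\frac GN+\frac{G\delta}{2}>0. \tag{10}$$

So there are exactly two zeros, located as claimed, and (9) shows when they equal $A$ and $B$. Finally, the identity $\int\min\{v,y\}\,d\nu=\min_u\{L(u)+y(1-u)\}$ gives

$$\phi_\nu(y)=\min_{0\le u\le1}\{L(u)-\eta-y(u-1+\theta)\},$$

which is the statement about supporting lines. □

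### A.2. Limit points of the profiles

Let $\sigma=\min\{A+\delta,1/2\}$. Since $1+g_N\ge\sigma$, the map in (3) multiplies $v+\delta/(1-\sigma)$ by at most $(N+1)/(N+\sigma)$. All newcomers start from $y_N\le B$. Therefore

$$v_i^{(N)}\le\mathrm{const}\cdot(N/i)^{1-\sigma}.$$

The profiles are thus uniformly integrable, and so relatively compact in $W$. By (3), we also have $W(\nu^{(N)},\nu^{(N+1)})=O(1/N)$.

We call a limit point $\nu$ of the profiles *regular* if $\max\phi_\nu>0$. Convergence in $W$ implies uniform convergence of the concave functions $\phi$. Hence a regular $\nu$ has two zeros $l<h$, they depend continuously on $\nu$, and $A\le l\le1\le h\le B$.

**Lemma 1.** *If a limit point $\nu$ is not regular, then $\delta=0$ and $\nu=\nu^*:=(1-\theta)\epsilon_A+\theta\epsilon_B$. In this case, $\phi_\nu$ vanishes on $[A,B]$.*

**Proof.** By (10), $\int\phi_\nu\,d\nu=G\delta/2$. If $\phi_\nu\le0$, then $\delta=0$ and $\phi_\nu$ vanishes on the support of $\nu$. By concavity, it vanishes on the convex hull of the support. This hull is not a single point, because $\phi_{\epsilon_1}(1)>0$. In its interior, the right derivative $\nu((y,\infty))-\theta$ is zero. So $\nu$ consists of two atoms, the upper one of mass $\theta$. By (9), they are $A$ and $B$. □

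### A.3. Convergence implies that the frequency exists

Suppose that $L^{(N)}$ converges. By A.2, $\nu^{(N)}\to\nu$ in $W$ for some $\nu$. For smooth, compactly supported $f$, Eq. (3) gives

$$(N+1)\int f\,d\nu^{(N+1)}-N\int f\,d\nu^{(N)}=f(y_N)+\int(\delta-g_Nv)f'(v)\,d\nu^{(N)}+O(1/N).$$

Let us average over $N$. Every limit point $\pi$ of the empirical laws of $y_{N_0},\dots,y_N$ then satisfies

$$\int f\,d\pi=\int f\,d\nu-\int(\delta-g_\pi v)f'(v)\,d\nu,\qquad g_\pi=\int y\,d\pi+\delta-1. \tag{11}$$

Suppose first that $\nu$ is not regular, so that $\delta=0$ and $\nu=\nu^*$. Taking $f$ uniformly small, with $f'(A)=0$ and $f'(B)=1$, we get $g_\pi=0$. Thus $\pi=\nu^*$. A newcomer is rich exactly when $y_N>1$, so the frequency exists and equals $\theta$.

If $\nu$ is regular, each subsequential frequency $q$ yields $\pi=q\epsilon_h+\bar q\epsilon_l$. Suppose that two different values of $q$ occur. Subtracting the two versions of (11) gives

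$$f(h)-f(l)=(h-l)\int vf'(v)\,d\nu$$

for all $f$. Hence $\nu$ has the density $1/((h-l)v)$ on $(l,h)$. For $f$ supported in $(l,h)$, integration by parts now turns (11) into $\int f(v)(v^{-1}-\delta v^{-2})\,dv=0$. This cannot hold for all such $f$, so the frequency exists. □

### A.4. Scaling limits

From now on, the word has frequency $q$. A *scaling limit* is a locally uniform limit $(m(t),\nu_t)_{t>0}$ of

$$\big(\mu_{\lceil nt\rceil}/\mu_{\lceil n\rceil},\ \nu^{(\lceil nt\rceil)}\big)_{t>0}$$

along some sequence of real numbers $n\to\infty$. By (3), A.2, and the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence, and the limit is continuous with $m>0$. The set $\Omega$ of scaling limits is compact, by a diagonal argument. It is invariant under the dilations $(m(t),\nu_t)\mapsto(m(ct)/m(c),\nu_{ct})$, $c>0$.

It suffices to show that every scaling limit has $m(t)=t^\gamma$ and $\nu_t$ equal to the law (5). We call a time $t$ regular if $\nu_t$ is regular, and *singular* otherwise.

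**Lemma 2.** *If $t$ is singular, then $\delta=0$ and $q=\theta$. Moreover, $\nu_r=\nu^*$ and $m(r)=m(t)$ for all $r\le t$.*

**Proof.** By Lemma 1, $\delta=0$, so earlier vectors are initial segments of later ones. Hence $\nu_r$, rescaled by $m(r)/m(t)$, has the form $(1-p)\epsilon_A+p\epsilon_B$. By (10),

$$\iint\big(\min\{v,v'\}-\theta v-\theta v'\big)\,d\nu_r\,d\nu_r=0.$$

This equation is scale invariant. As $A=1/B=\theta/(1-\theta)$, it reads $G\big((1-p)\sqrt A-p\sqrt B\big)^2=0$. So $p=\theta$, and comparing the means gives $m(r)=m(t)$.

Since $m$ is constant on $(0,t]$, the empirical law of $y_N=x_{N+1}/\mu_N$, $N\le nt$, tends to $\nu^*$. Thus $q=\theta$. □

Consequently, the regular times form an interval $(t_0,\infty)$, possibly empty. We have $t_0=0$ unless $\delta=0$ and $q=\theta$.

At regular times, let $l(t)<h(t)$ be the zeros of $\phi_{\nu_t}$. They are continuous, and the discrete zeros converge to them locally uniformly. The proportion of rich newcomers in any interval $[nr,nt]$ tends to $q$. Hence (3) gives

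$$\frac{tm'(t)}{m(t)}=g(t):=qh(t)+\bar ql(t)+\delta-1. \tag{12}$$

The size of a source minus the cumulative transfer per source does not change with time. In the limit, the cumulative transfer is $s(t)=\delta\int_1^tm(r)\,dr/r$. Let $\Lambda_t$ be $t$ times the image of $\nu_t$ under $v\mapsto vm(t)-s(t)$, and put

$$z_l=lm-s,\qquad z_h=hm-s.$$

Counting the arrivals between $nr$ and $nt$, we get, for $t_0<r<t$,

$$\Lambda_t=\Lambda_r+\int_r^t\big(q\,\epsilon_{z_h(u)}+\bar q\,\epsilon_{z_l(u)}\big)\,du. \tag{13}$$

If $t_0=0$, we may let $r\to0$, since $\Lambda_r$ has mass $r$. This yields

$$\nu_t=\int_0^1\big(q\,\epsilon_{X_t(h(tu),u)}+\bar q\,\epsilon_{X_t(l(tu),u)}\big)\,du, \tag{14}$$

where

$$X_t(y,u)=\frac{1}{m(t)}\Big(y\,m(tu)+\delta\int_u^1m(tr)\,\frac{dr}{r}\Big). \tag{15}$$

Note that $X_t=\psi_\gamma$ if $m(t)=t^\gamma$.

### A.5. At least one endowment is constant

Let

$$\Phi(t,z)=tm\,\phi_{\nu_t}\Big(\frac{z+s}{m}\Big)=\int\min\{z,z'\}\,\Lambda_t(dz')+ts-\theta t(z+s)-\eta tm.$$

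This function is continuous, and concave in $z$. At regular times, its zeros are $z_l$ and $z_h$. By (12) and (13), $\partial_t\Phi(t,z)=m\,D_t((z+s)/m)$ there, where

$$D_t(y)=q\min\{y,h\}+\bar q\min\{y,l\}-\theta y+(1-\theta)\delta-\eta(1+g)$$

is 1-Lipschitz in $y$. Put

$$\gamma_0=qB+\bar qA+\delta-1=\delta+(q-\theta)(B-A).$$

Then $q\le q_+$ is equivalent to $A\gamma_0\le\delta$, and $q\ge q_-$ is equivalent to $B\gamma_0\ge\delta$. Substituting $g=\gamma_0-q(B-h)+\bar q(l-A)$, we find

$$\begin{aligned}
P(t)&:=\frac{D_t(l)}{1-\theta}=(\delta-A\gamma_0)+(1-\bar qA)(l-A)+qA(B-h),\\
R(t)&:=\frac{D_t(h)}{\theta}=\rho(h)+\bar qB(l-A),
\end{aligned} \tag{16}$$

where $\rho(h)=(B\gamma_0-\delta)+(1-qB)(B-h)$. The function $\rho$ is affine, with $\rho(0)=\bar qAB+(B-1)\delta\ge0$ and $\rho(B)=B\gamma_0-\delta$. Therefore

$$q\le q_+\ \Rightarrow\ P\ge0,\qquad q\ge q_-\ \Rightarrow\ R\ge0. \tag{17}$$

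**Lemma 3.** *On an interval of regular times, $z_l$ is nonincreasing if $P\ge0$ and nondecreasing if $P\le0$. Similarly, $z_h$ is nondecreasing if $R\ge0$ and nonincreasing if $R\le0$.*

**Proof.** Suppose that $P(t)\ge0$. As $\tau\downarrow0$, we have $\Phi(t+\tau,z_l(t))\ge-o(\tau)$, while $\Phi(t+\tau,z_l(t+\tau))=0$. Fix $z_0>z_l(t)$ with $\Phi(t,z_0)>0$. By concavity and continuity, comparison with a chord ending at $z_0$ bounds the slope of $\Phi(t+\tau,\cdot)$ near $z_l(t)$ from below by a positive constant. Hence $z_l(t+\tau)\le z_l(t)+o(\tau)$.

A continuous function whose upper right derivative is everywhere nonpositive is nonincreasing. The other three claims follow by changing signs. □

Suppose that all times are regular. If $q\le q_+$, then $z_l$ is nonincreasing. By (13), $\Lambda_t$ has no mass below $z_l(t)$, and so (9) gives $l(t)=A$. The same argument applies to $z_h$. Thus

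$$q\le q_+\ \Rightarrow\ l\equiv A,\qquad q\ge q_-\ \Rightarrow\ h\equiv B. \tag{18}$$

Together with (12) and (14), this proves case (ii), except when $\delta=0$ and $q=\theta$.

**The case $\delta=0$, $q=\theta$.** Here $\gamma=0$ and the law (5) is $\nu^*$. By Lemma 2, it suffices to show that $t_0=\infty$.

If $t_0=0$, then (18), (12), and (14) give $\nu_t=\nu^*$, which contradicts regularity.

If $0<t_0<\infty$, we may dilate so that $t_0=1$. On $(1,\infty)$, the function $z_l=lm$ is nonincreasing and $z_h=hm$ is nondecreasing. By (16),

$$P\ge(1-A)(l-A),\qquad R\ge\theta(B-h).$$

Suppose that $z_l(1+)>A$. For $t_1>1$ close to 1, put $z=z_l(t_1)\in(A,1]$. Then $\Phi(t_1,z)=0$, and $\Phi(1,z)=0$ by Lemma 1. However, on $(1,t_1)$,

$$\partial_t\Phi(t,z)\ge(1-\theta)m(t)P(t)-|z-z_l(t)|>0,$$

a contradiction. So $z_l(1+)=A$, and in the same way $z_h(1+)=B$.

For $t>1$, we now have $Am\le z_l\le A$ and $B\le z_h\le Bm$. This forces $m=1$, $l=A$, and $h=B$. By (13), $\nu_t=\nu^*$, which again contradicts regularity. Case (ii) is proved.

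### A.6. Cases (i) and (iii)

In these cases, all times are regular. Put $C=A$ in case (i) and $C=B$ in case (iii).

**(a) Reduction to one equation.** In case (iii), (18) gives $h\equiv B$. Hence $g\ge\gamma_0>0$, and $P$ is an increasing affine function of $l$. We claim that $P\le0$.

Otherwise, choose $t_1$ with $P(t_1)>0$, and let $(r,t_1]$ be the maximal interval of this form on which $P>0$. There, $z_l$ is nonincreasing. So the upper right derivative of $l=(z_l+s)/m$ with respect to $\log t$ is at most $\delta-gl\le\delta-A\gamma_0<0$. Thus

$$l(t)\ge l(t_1)+(A\gamma_0-\delta)\log(t_1/t),\qquad r<t\le t_1.$$

In particular, $P\ge P(t_1)$ on this interval, and so $r=0$. But then $l$ is unbounded, which is impossible.

By Lemma 3, $z_l$ is nondecreasing. Hence the poor part of (14) has no mass above $l(t)$, and the second formula in (9) gives

$$q\int_0^1\big(X_t(B,u)-l(t)\big)_+du=\theta\big(B-l(t)\big). \tag{19}$$

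In case (i), we have $l\equiv A$ and $g\le\gamma_0<\delta/B$. Also, $R=\rho(h)$ is decreasing in $h$, since $\rho(B)<0\le\rho(0)$. Where $R>0$, the lower right derivative of $h$ with respect to $\log t$ is at least $\delta-\gamma_0h\ge\delta/B-\gamma_0>0$. Going backwards in time as above would make $h$ unbounded from below. So $R\le0$ and $z_h$ is nonincreasing. The rich part of (14) has no mass below $h(t)$, and the first formula in (9) gives

$$\bar q\int_0^1\big(h(t)-X_t(A,u)\big)_+du=(1-\theta)\big(h(t)-A\big). \tag{20}$$

**(b) Eqs. (7) and (8) have at most one solution.** Let $w=h-l\in(0,B-A]$. In case (i), $\gamma=A+\delta-1+qw\le\gamma_0$, so $\delta-\gamma A>0$. In case (iii), $\gamma=B+\delta-1-\bar qw\ge\gamma_0$, so $\delta-\gamma B<0$. By (4), the two equations become

$$\int_0^1\Big(1-\frac{|\psi_\gamma(C,u)-C|}{w}\Big)_+du=\begin{cases}(1-\theta)/\bar q&\text{in case (i)},\\ \theta/q&\text{in case (iii)}.\end{cases} \tag{21}$$

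By the first formula in (4), $\psi_\gamma(C,u)$ decreases in $\gamma$. Hence, in both cases, $|\psi_\gamma(C,u)-C|$ is nonincreasing in $w$. It is positive for $u<1$ and tends to zero as $u\to1$. The left side of (21) is therefore strictly increasing in $w$. Existence of a solution will follow below.

If $q=0$ in case (i), or $q=1$ in case (iii), then $g$ is constant and $m$ is a power. Eq. (20) or (19) is then Eq. (7) or (8), and (14) completes the proof. So let $0<q<1$. By (12), the value $g(t)$ now determines both $l(t)$ and $h(t)$.

**(c) Contact propagates backwards.** Let $m$ and $\tilde m$ belong to two scaling limits, with $\tilde m\le m$ everywhere and $\tilde m(t)=m(t)$ for some $t$. We claim that $\tilde m=m$ on $(0,t]$.

Both functions are $C^1$, so their derivatives agree at $t$. Hence the two limits have the same $l(t)$ and $h(t)$. By (15), $\tilde X_t(C,u)\le X_t(C,u)$. The two integrands in (19), or in (20), are thus ordered and continuous on $(0,1]$, and they have the same finite integral. So they coincide.

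At $u=1$, both integrands equal $h(t)-l(t)>0$. Therefore $\tilde X_t(C,u)=X_t(C,u)$ for $u$ near 1. As $C+\delta>0$, Eq. (15) shows that $\tilde m=m$ on a left neighbourhood of $t$. This applies at every contact point, and the contact set is closed. The claim follows.

**(d) Every scaling limit is a power.** Fix $c>0$, $c\ne1$. By compactness, some member of $\Omega$ maximises $m(c)$. Write this maximum as $c^\beta$, and let $m$ be the maximiser.

By dilation invariance, $\tilde m(t)=c^{-\beta}m(ct)$ belongs to a scaling limit, and $m(ct)/m(t)\le c^\beta$ for every $t$. Thus $\tilde m\le m$, with equality at $t=1$. By (c), the function $t^{-\beta}m(t)$ is periodic in $\log t$ on $(0,1]$.

It therefore attains its maximum and minimum over $(0,1]$ at some interior points $t_1$ and $t_2$. At both, $g=\beta$, so the pair $(l,h)$ is the same at the two times. By (15),

$$X_{t_1}(C,u)\le\psi_\beta(C,u)\le X_{t_2}(C,u).$$

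Eq. (19), or (20), holds at both times, and its left side is monotone in $X_t$. It thus holds with $\psi_\beta$ in place of $X_t$. So Eq. (8), or (7), has a solution. By (b), $\beta$ equals the exponent $\gamma$ of the theorem.

We have shown that $m(c)\le c^\gamma$ for all $c>0$ and all members of $\Omega$. Applying this with $1/c$ to the dilation by $c$ gives the reverse inequality. Hence $m(t)=t^\gamma$, the endowments $l$ and $h$ are constant, and (14) is the law (5). This completes the proof of Theorem 1. □

### A.7. Proof of Proposition 2

We have $l=A$ for $q=0$ and $h=B$ for $q=1$, so (6) gives the endpoint values.

For continuity, let $q_k\to q$. Construct one word by setting $\omega_N=\lfloor(N+1)q_k\rfloor-\lfloor Nq_k\rfloor$ for $N_k\le N<N_{k+1}$. Theorem 1 holds for every initial vector. We can therefore choose $N_{k+1}\ge2N_k$ even and so large that

$$\big|\mu_{N_{k+1}}/\mu_{N_{k+1}/2}-2^{\gamma(q_k)}\big|<1/k.$$

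The rounding errors up to time $N$ total $O(\log N)$, so the whole word has frequency $q$. By Theorem 1 again, the above ratios tend to $2^{\gamma(q)}$. Hence $\gamma(q_k)\to\gamma(q)$.

It remains to check strict monotonicity within each case, for $0<q<q'<1$. In case (ii), it is clear from (6). In the other cases, suppose that $\gamma'\le\gamma$.

In case (i), we would have $w'<w$ and $\psi_{\gamma'}(A,u)\ge\psi_\gamma(A,u)$. Passing from $q$ to $q'$, the left side of (21) would not increase, while the right side would increase strictly.

In case (iii), we would have $w'>w$ and $\psi_{\gamma'}(B,u)\ge\psi_\gamma(B,u)$. The left side would not decrease, while the right side would decrease strictly. Both are impossible. □
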